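# Multivariate Adaptive Stochastic Approximation at Singular and Nonsmooth Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei (1987) gave a multivariate stochastic approximation scheme that is efficient for both estimation and control when the Jacobian is bounded, Lipschitz and satisfies a global definiteness condition. We construct a single scheme for continuous response functions with a unique root of nonzero index and i.i.d. errors of finite variance. The Jacobian at the root may be singular or may not exist. Suppose that the function has a nondegenerate quasi-homogeneous leading part at the root, with unknown exponents $w_1,\dots,w_p$ along the coordinate axes, and that the error covariance is nonsingular. Then the standardized sum of squared mean responses is almost surely at most $(w_1+\dots+w_p+o(1))\log n$. For normal errors and almost every translate of the function, no scheme with bounded levels has a smaller constant. The cost is also $O(\log n)$ whenever the function is real analytic near the root. At a root with nonsingular Jacobian and Hölder remainder, the same scheme has Wei's limit laws for estimation and a cost matrix asymptotically no larger than his, without his global conditions.

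## 1. Introduction

Suppose that responses are generated by

$$Y_n=f(X_n)+\varepsilon_n,\qquad n=1,2,\dots,\tag{1.1}$$

where $f:R^p\to R^p$ is unknown, the level $X_n$ is chosen from the earlier observations, and the $\varepsilon_n$ are i.i.d. with mean zero and finite covariance matrix $\Sigma$. The problem of Robbins and Monro (1951) is to estimate the root $\theta$ of $f$. Lai and Robbins (1979) also asked that the cost $K_n=\sum_1^n(X_i-\theta)(X_i-\theta)'$ be kept small, and they reconciled the two aims for $p=1$.

The multivariate result is Theorem 2 of Wei (1987). It assumes that the Jacobian $J$ of $f$ is bounded and Lipschitz and that, as in Nevelson and Hasminskii (1973),

$$J(x)J(y)'+J(y)J(x)'\ \text{ is positive definite, uniformly in }x,y\in R^p.\tag{1.2}$$

Put $B=J(\theta)$ and $V=B^{-1}\Sigma(B^{-1})'$. Wei's scheme yields estimates $\hat\theta_n$ such that

$$n^{1/2}(\hat\theta_n-\theta)\to N(0,V)\quad\text{in distribution},\tag{1.3}$$

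$$\{n/(2\log\log n)\}^{1/2}(\hat\theta_n-\theta)\ \text{ has cluster set }\{V^{1/2}u:|u|\le1\}\quad\text{a.s.},\tag{1.4}$$

$$(\log n)^{-1}\sum_1^n(\hat\theta_i-\theta)(\hat\theta_i-\theta)'\to V\quad\text{a.s.},\tag{1.5}$$

and its cost satisfies

$$K_n/\log n\to V\quad\text{a.s.}\tag{1.6}$$

For nonsingular $\Sigma$, the cost can also be measured on the response scale by

$$R_n=\sum_1^n f(X_i)'\Sigma^{-1}f(X_i).$$

Its $i$th term is the conditional mean of $Y_i'\Sigma^{-1}Y_i-\varepsilon_i'\Sigma^{-1}\varepsilon_i$. Wei's scheme has $R_n/\log n\to p$.

The cost $R_n$ remains meaningful when $B$ is singular or does not exist, although a gain that estimates $B^{-1}$ is then unavailable. We ask whether logarithmic cost is still attainable, and what replaces the constant $p$. Our only global assumption is the following.

**(C1)** *$f$ is continuous, $\theta$ is its only zero, and the index of $\theta$ (the Brouwer degree of $f$ on a ball about $\theta$) is not zero.*

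For $p=1$ the index condition says that $f$ changes sign. It is automatic if $f$ has a nonsingular derivative at $\theta$, or if $(x-\theta)'f(x)>0$ for $x\ne\theta$.

For $w\in(0,\infty)^p$ and $\rho>0$, write

$$\rho^wu=(\rho^{w_1}u_1,\dots,\rho^{w_p}u_p)',\qquad \rho_w(u)=\max_j|u_j|^{1/w_j},\qquad S=\{\sigma:\max_j|\sigma_j|=1\}.$$

Every $u\neq0$ is uniquely of the form $\rho^w\sigma$ with $\sigma\in S$, and then $\rho=\rho_w(u)$. We consider two local conditions.

**(C2)** *For some $w$, $\rho^{-1}f(\theta+\rho^w\sigma)\to H(\sigma)$ uniformly on $S$ as $\rho\downarrow0$, where $H$ has no zero on $S$.*

**(C3)** *For some $c,d>0$ and some polynomial map $T_0$, we have $f(x)=T_0(x)+o(|x-\theta|^d)$ and $|f(x)|\ge c|x-\theta|^d$ as $x\to\theta$.*

Under (C2) we call the root *quasi-homogeneous* and put $\kappa=w_1+\dots+w_p$. Here are some examples, with $u=x-\theta$.

| Leading part of $f$ | $\kappa$ |
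|---|---|
| $Bu$, with $B$ nonsingular | $p$ |
| a homeomorphism that is linear on each of finitely many cones | $p$ |
| $\operatorname{sgn}(u)\lvert u\rvert^\gamma$, with $p=1$ and $\gamma>0$ | $1/\gamma$ |
| $u^m$ in the complex plane | $2/m$ |
| $(u_1+u_2^3,\ u_2^3-u_1)'$ | $4/3$ |

Condition (C3) holds at every isolated zero of a real analytic map. The lower bound, for some integer $d$, is the inequality of Łojasiewicz (1959), and $T_0$ is the Taylor polynomial of degree $d$.

We construct one scheme, using no knowledge of $f$, $w$ or $\Sigma$, with the following properties under (C1).

- If (C2) holds and $\Sigma$ is nonsingular, then $\limsup R_n/\log n\le\kappa$ a.s. For normal errors and almost every translate of $f$, no scheme with bounded levels does better.
- If (C3) holds, then $\sum_1^n|f(X_i)|^2=O(\log n)$ a.s.
- If $f$ has a nonsingular derivative at $\theta$, then every limit point of $K_n/\log n$ is at most $V$. If the remainder at $\theta$ is also of Hölder order, then (1.3)–(1.5) hold.

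The efficiency results of Lai and Robbins (1981), Ruppert (1985) and Polyak and Juditsky (1992) all require a nonsingular derivative. The recent logarithm law of Liu (2026) for regulation with unknown gain concerns linear systems. Work on irregular roots has concentrated on estimation. Kaniovski and Pflug (1995) found nonstandard limit laws for the Robbins–Monro process. The closest work is that of Yu, Banerjee and Ritov (2025). For $p=1$, sub-Gaussian errors and $|f(x)|\ge c|x-\theta|^\gamma$ near $\theta$, their bisection scheme has error $O((\log^3n/n)^{1/(2\gamma)})$ with high probability, without knowing $\gamma$. We know of no earlier determination of the optimal constant in the cost at a singular or nonsmooth root, even for $p=1$.

Several ideas are borrowed. We sample at a zero of a weighted average of trial functions. This is the principle of defensive forecasting [Vovk, Takemura and Shafer (2005); Chernov, Kalnishkan, Zhdanov and Vovk (2010)], and it is related to probabilistic bisection [Horstein (1963); Frazier, Henderson and Waeber (2019)]. The weights are refreshed as in Herbster and Warmuth (1998). The lower bound follows the coding argument of Rissanen (1986); see also Ploberger and Phillips (2003).

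Section 2 proves the lower bound. Section 3 studies the weighting recursion. Section 4 completes the scheme and proves the main result, Theorem 2.

## 2. The smallest attainable cost

Under (C1) and (C2) we can write

$$f(\theta+\rho^w\sigma)=\rho F(\rho,\sigma),\tag{2.1}$$

where $F$ is continuous and nowhere zero on $[0,\infty)\times S$, with $F(0,\cdot)=H$. Hence, on any bounded set, $|f(x)|$ lies between two positive multiples of $\rho_w(x-\theta)$. Only one of these bounds is needed here.

**THEOREM 1.** *Let $f$ be continuous with $\theta$ as its only zero, and suppose that $|f(x)|\ge c\rho_w(x-\theta)$ near $\theta$ for some $c>0$. Put $\kappa=\sum w_j$. Let the errors be $N(0,\Sigma)$ with $\Sigma$ nonsingular. Fix any scheme, which may be randomized and may depend on $f$ and $\Sigma$. Let $P_a$ and $R_n(a)$ be the law and the cost when it is applied to $f_a=f(\cdot-a)$. Then, for Lebesgue almost every $a$,*

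$$\liminf R_n(a)/\log n\ge\kappa\qquad P_a\text{-a.s. on }\{\sup_n|X_n|<\infty\}.$$

*If $\liminf_{|x|\to\infty}|f(x)|>0$, the restriction to bounded levels can be dropped.*

PROOF. Let $P_*$ be the law when $Y_n=\varepsilon_n$. For the first $n$ observations, the likelihood ratio of $P_a$ to $P_*$ is $\exp\{R_n(a)/2+M_n(a)\}$, where

$$M_n(a)=\sum_1^nf_a(X_i)'\Sigma^{-1}\{Y_i-f_a(X_i)\}.$$

Under $P_a$ this is a martingale transform with conditional variance $R_n(a)$. By the martingale strong law, $M_n(a)=o(R_n(a))+O(1)$ a.s.

Fix $N$ and $0<\beta_1<\beta_2<\kappa$. For $|a|\le N$ let

$$E_n(a)=\Big\{\max_{i\le n}|X_i|\le N,\ \ R_n(a)\le\beta_1\log n,\ \ M_n(a)\le\tfrac12(\beta_2-\beta_1)\log n\Big\}.$$

Then $P_a(E_n(a))\le n^{\beta_2/2}P_*(E_n(a))$. On $E_n(a)$, at least half of the terms of $R_n(a)$ are at most $2\beta_1n^{-1}\log n$. So, with $r_n=C(n^{-1}\log n)^{1/2}$ and a suitable constant $C$,

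$$1_{E_n(a)}\le\frac2n\sum_1^n1\{\rho_w(X_i-a-\theta)\le r_n\}.$$

The box $\{\rho_w\le r\}$ has volume $2^pr^\kappa$, and $P_*$ does not depend on $a$. By Fubini's theorem,

$$\int_{|a|\le N}P_a(E_n(a))\,da\le2^{p+1}n^{\beta_2/2}r_n^\kappa .$$

This is summable along $n=2^m$. Hence, for almost every $|a|\le N$, only finitely many $E_{2^m}(a)$ occur, $P_a$-a.s.

By the bound on $M_n(a)$, the second condition in $E_n(a)$ implies the third for all large $n$. Therefore $R_{2^m}(a)>\beta_1\log2^m$ eventually on $\{\sup|X_i|\le N\}$. Since $R_n(a)$ is nondecreasing, the first assertion follows on letting $\beta_1\uparrow\kappa$ and $N\uparrow\infty$ along sequences.

If $f$ is bounded away from zero at infinity, then $\rho_w(x-\theta)\le C|f(x)|$ whenever $|f(x)|$ is small. The first condition in $E_n(a)$ can then be omitted. □

REMARK 1. An exceptional set is unavoidable, since a constant design has zero cost for one value of $a$. Under (C3), the theorem applies with $w_j=1/d$, so the order $\log n$ cannot be improved in that case either.

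## 3. Some lemmas on weighted trial functions

Let $\mathscr F_n=\sigma(\varepsilon_1,\dots,\varepsilon_n)$. Put

$$L_k=\log^2(k+1),\qquad n_1=0,\qquad n_{k+1}=\lceil e^{L_k}n_k\rceil+2p+2 .$$

Block $k$ consists of the times $n_k<n\le n_{k+1}$. Its first $2p+1$ times are called *auxiliary*, and the others *main*. We have

$$\log(n_{k+1}/n_k)\sim L_k\sim(\log\log n_k)^2,\qquad \log n_k\sim\log n_{k+1}\sim L_1+\dots+L_k\sim kL_k.\tag{3.1}$$

A *frame* is a triple $(D,h,\Lambda)$. Here $D$ is a closed ball about the origin with positive integer radius, $\Lambda$ is a positive integer, and $h$ is a polynomial map with rational coefficients that has no zero on $\partial D$ and has nonzero degree on $D$. There are countably many frames. A frame is *valid* if

$$h'f\ge1\ \text{ on }\partial D,\qquad |f|^2+\operatorname{tr}\Sigma\le\Lambda\ \text{ on }D.\tag{3.2}$$

Every continuous $g$ with $h'g\ge0$ on $\partial D$ has a zero in $D$. Otherwise the linear homotopy from $h$ to $g$ would have no zero on $\partial D$, and $g$ would have nonzero degree without having a zero. In particular, under (C1) the ball of a valid frame has $\theta$ in its interior.

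Given a frame and a continuous $g:D\to R^p$, define $[g](x)$ by projecting $g(x)$ first on $\{y:h(x)'y\ge-\operatorname{dist}(x,\partial D)\}$ and then on the closed unit ball. The function $[g]$ is continuous. This is clear where $h\ne0$, and near a zero of $h$ the first projection leaves $g$ unchanged. Both sets are convex and contain $0$, so $|[g]|\le\min(1,|g|)$. Also $h'[g]\ge0$ on $\partial D$, and $[g](x)=g(x)$ whenever

$$|g(x)|\le1\quad\text{and}\quad h(x)'g(x)\ge-\operatorname{dist}(x,\partial D).\tag{3.3}$$

We now define the recursion. Let $\{g_\alpha\}$ be a countable family of continuous maps of $R^p$ into itself. Suppose that block $k$ is supplied with a frame and a probability distribution $Q_k$ on the indices $\alpha$, both $\mathscr F_{n_k}$-measurable. Start with $\Pi_0=Q_1$. At the auxiliary times of block $k$, whose levels are specified in Section 4, set

$$\Pi_n=\tfrac12(\Pi_{n_k}+Q_k),\qquad Z_n=1.$$

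At a main time $n$ of block $k$, set

$$\gamma_n=L_k^{-1}\max_{n_k<i<n}\log Z_i\ \ge0,\qquad \pi_n(b)=|b|^2\{\gamma_n+\Lambda\min(1,k|b|)\}.$$

Let $X_n$ be the lexicographically smallest zero in $D$ of

$$G_n(x)=\sum_\alpha\Pi_{n-1}(\alpha)\,e^{-\pi_n([g_\alpha](x))}\,[g_\alpha](x).\tag{3.4}$$

Such a zero exists because $G_n$ is continuous and $h'G_n\ge0$ on $\partial D$. It is $\mathscr F_{n-1}$-measurable. With $b_{n\alpha}=[g_\alpha](X_n)$ and $\psi(u)=\max\{-\frac12,\min(u,\frac12)\}$, put

$$\Pi_n(\alpha)=z_n^{-1}\Pi_{n-1}(\alpha)\,e^{-\pi_n(b_{n\alpha})}\{1+\psi(b_{n\alpha}'Y_n)\},\qquad Z_n=z_nZ_{n-1},\tag{3.5}$$

where $z_n\in(0,\frac32]$ is the normalizing constant.

One may think of $\alpha$ as a gambler who stakes $b_{n\alpha}$ on $Y_n$. The level is chosen so that the stakes cancel, and so the total capital hardly grows. A gambler with $g_\alpha\approx\Sigma^{-1}f$ multiplies his capital by about $\exp(R_n/2)$, which bounds $R_n$ in terms of his initial share. The penalty $\pi_n$ pays for the truncation $\psi$.

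In the next two lemmas we fix a valid frame and let $\Omega_0$ be the event that all but finitely many blocks use it. Define

$$\tau(s)=\sup_{x\in D}E\big[|f(x)+\varepsilon_1|^2\min\{1,2s|f(x)+\varepsilon_1|\}\big].$$

Then $\tau$ is nondecreasing, $\tau\le\Lambda$, and $\tau(s)\to0$ as $s\downarrow0$ by dominated convergence.

**LEMMA 1.** *Almost surely on $\Omega_0$, $\max_{n_k<n\le n_{k+1}}\log Z_n=o(L_k)$. In particular $\gamma_n\to0$.*

PROOF. We have $\psi(u)\le u+u^2\min(1,2|u|)$ and $G_n(X_n)=0$. So, at a main time of a block using the fixed frame,

$$E(z_n\mid\mathscr F_{n-1})\le\sum_\alpha\Pi_{n-1}(\alpha)e^{-\pi_n(b_{n\alpha})}\{1+|b_{n\alpha}|^2\tau(|b_{n\alpha}|)\}.$$

Fix $\eta>0$ and choose $s_0>0$ with $\tau(s_0)\le\eta$. For $k\ge1/s_0$ we have $\tau(s)\le\eta+\Lambda\min(1,ks)$ for all $s$. The right side above is then at most $1$ whenever $\gamma_n\ge\eta$.

Let $N$ be the first time in block $k$, if there is one, at which $Z_N\ge e^{\eta L_k}$. Then $Z_N\le\frac32e^{\eta L_k}$, and $\gamma_n\ge\eta$ for the rest of the block. Thus $Z_n$ is a nonnegative supermartingale from $N$ to the end of the block. By the maximal inequality, the probability that block $k$ uses the frame and has $\max Z_n\ge e^{2\eta L_k}$ is at most $\frac32e^{-\eta L_k}$. This is summable for every $\eta$, and the Borel–Cantelli lemma applies. □

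**LEMMA 2.** *Let $\alpha_k$ be a nonrandom sequence of indices. Take either $l=1$ for all $k$, or $l=k$ for all $k$. Let $I_k$ be the set of main times in those of the blocks $l,\dots,k$ that use the fixed frame. For $i\in I_k$ write*

$$f_i=f(X_i),\qquad b_i=[g_{\alpha_k}](X_i),\qquad\chi_i=1\{|b_i|+|f_i|>k^{-2}\}.$$

*Then, for each $0<\eta\le1$, almost surely on $\Omega_0$,*

$$\sum_{i\in I_k}\big\{b_i'f_i-\tfrac12b_i'\Sigma b_i-(\eta+10\Lambda\chi_i)|b_i|^2\big\}\le-\log Q_l(\alpha_k)+o(L_l+\dots+L_k).\tag{3.6}$$

*In particular,*

$$\sum_{i\in I_k}\{b_i'f_i-12\Lambda|b_i|^2\}\le-\log Q_l(\alpha_k)+o(L_l+\dots+L_k).\tag{3.7}$$

PROOF. Block $l$ starts with weight at least $Q_l(\alpha_k)/2$ on $\alpha_k$. Each later block starts with at least half of the weight left by its predecessor, and the final weight is at most $1$. On $\Omega_0$ only finitely many times belong to blocks with other frames. At each of them, the factor $e^{-\pi_n}(1+\psi)$ in (3.5) has a positive lower bound that does not depend on $\alpha$. Iterating (3.5) and using Lemma 1, we get

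$$\begin{aligned}\sum_{I_k}\big[\log\{1+\psi(b_i'Y_i)\}-\pi_i(b_i)\big]&\le-\log Q_l(\alpha_k)+\sum_{m=l}^k\log(2Z_{n_{m+1}})+O(1)\\&\le-\log Q_l(\alpha_k)+o(L_l+\dots+L_k).\end{aligned}\tag{3.8}$$

For $0<\lambda\le1$ and all real $u$,

$$\{1+\psi(u)\}^{-\lambda}\le1-\lambda u+\tfrac12\lambda(1+\lambda)u^2+8\lambda u^2\min(1,2|u|).$$

For $|u|\le\frac12$ this follows from Taylor's formula. For $|u|>\frac12$ it follows from $2^\lambda\le1+\lambda$ and $1+u\le8u^2$. Hence the conditional mean of $\{1+\psi(b_i'Y_i)\}^{-\lambda}$ given $\mathscr F_{i-1}$ is at most $1-\lambda d_i\le e^{-\lambda d_i}$, where

$$d_i=b_i'f_i-\tfrac12b_i'\Sigma b_i-|b_i|^2\{\lambda\Lambda+|f_i|^2+8\tau(|b_i|)\}.$$

Both $b_i$ and the event $\{i\in I_k\}$ are $\mathscr F_{i-1}$-measurable. Therefore

$$E\exp\Big(\lambda\sum_{I_k}\big[d_i-\log\{1+\psi(b_i'Y_i)\}\big]\Big)\le1.$$

By Markov's inequality and the Borel–Cantelli lemma, the inner sum is at most $2\lambda^{-1}\log k=o(L_k)$ for all large $k$, a.s. So the final bound in (3.8) also holds for $\sum_{I_k}\{d_i-\pi_i(b_i)\}$.

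Now $d_i-\pi_i(b_i)$ is at least $b_i'f_i-\frac12b_i'\Sigma b_i$ minus $|b_i|^2$ times

$$\lambda\Lambda+\gamma_i+\{|f_i|^2+8\tau(|b_i|)+\Lambda\min(1,k|b_i|)\}.$$

Take $\lambda=\eta/(3\Lambda)$. The expression in braces never exceeds $10\Lambda$, and it is at most $\eta/3$ if $\chi_i=0$ and $k$ is large. By Lemma 1, $\gamma_i\le\eta/3$ except at finitely many times, which contribute $O(1)$. This proves (3.6). Taking $\eta=1$ gives (3.7). □

We next specify the trial functions. An index is a quintuple $\alpha=(T,\Phi,v,r,t)$, where

- $T:R^p\to R^p$ and $\Phi:R^{1+p}\to R^p$ are polynomial maps with rational coefficients;
- $v$ is a vector of $p$ positive rationals;
- $r\in\{2^{-1},2^{-2},\dots\}$;
- $t$ is a vector of $p$ dyadic rationals.

Writing $x-t=\tilde\rho^{\,v}\tilde\sigma$ with $\tilde\rho=\rho_v(x-t)$ and $\tilde\sigma\in S$, put

$$g_\alpha(x)=T(x-t)+(\tilde\rho-r)_+\,\Phi(\tilde\rho,\tilde\sigma).\tag{3.9}$$

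Let $q$ be the distribution on the rationals with $q(a/b)\propto(|a|+b)^{-3}$, for $a/b$ in lowest terms. Let $\mu(s)\propto s^{-2}$ on the positive integers. For $y\in R^p$, let $Q^y$ be the law of the index obtained from the following independent draws.

- For each of $T$ and $\Phi$, draw a bound on the degree from $\mu$, and then all coefficients from $q$.
- Draw each $v_j$ from $q$ conditioned on positivity, and let $r=2^{-s}$ with $s$ drawn from $\mu$.
- Let $t_j=2^{-s_j}(\lfloor2^{s_j}y_j\rfloor+m_j)$. Here $s_j$ is drawn from $\mu$, and the integer $m_j$ has probabilities proportional to $\{(2+|m|)\log^2(2+|m|)\}^{-1}$.

Call minus the logarithm of the probability of a component its *length*. The lengths add up to $-\log Q^y(\alpha)$. Under $q$, a bounded rational with denominator at most $N$ has length $O(\log N)$. If $t_j\in2^{-s}\mathbb Z$ with $s\ge1$, and $t_j$ and $y_j$ are bounded, then $t_j$ has length at most

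$$\log(3+2^s|t_j-y_j|)+O(\log(s+1)).\tag{3.10}$$

**LEMMA 3.** *Fix $w\in(0,\infty)^p$, a ball $D$ and a rational polynomial map $\Phi$, and put $\kappa=\sum w_j$. Let $r_k\to0$ be nonrandom negative powers of two with $r_k\ge1/n_{k+1}$ for large $k$. There are nonrandom $v_k$ and $t_k\to\theta$ such that $\alpha_k=(0,\Phi,v_k,r_k,t_k)$ satisfies*

$$|g_{\alpha_k}(x)-(\rho-r_k)_+\Phi(\rho,\sigma)|\le o(1)\,\rho\tag{3.11}$$

*uniformly in $x=\theta+\rho^w\sigma\in D$, and*

$$-\log Q^y(\alpha_k)\le\kappa\log^+\{\rho_w(y-\theta)/r_k\}+O(\log k)\tag{3.12}$$

*uniformly for $y$ in bounded sets.*

PROOF. Let $v_{kj}=\lceil k^2w_j\rceil/k^2$. Let $s_j$ be the least positive integer with $2^{-s_j}\le(r_k/k)^{w_j}$, and put $t_{kj}=2^{-s_j}\lfloor2^{s_j}\theta_j\rfloor$.

By (3.1), $s_j$ and $\log(1/r_k)$ are $O(kL_k)$. All components other than $t_k$ therefore have length $O(\log k)$. Moreover,

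$$2^{s_j}|t_{kj}-y_j|\le1+2\{k\rho_w(y-\theta)/r_k\}^{w_j}.$$

So (3.12) follows from (3.10).

For (3.11), put $\omega=\max(\rho,r_k/2)$. Uniformly on $D$ we have $|v_k-w|\,|\log\omega|=O(L_k/k)\to0$ and $\omega^{-w}(\theta-t_k)\to0$. Since $\omega^{-w}(x-\theta)\in[-1,1]^p$, it follows that

$$\omega^{-v_k}(x-t_k)=\omega^{-w}(x-\theta)+o(1).$$

The function $\rho_v(u)$ is jointly continuous in $(v,u)$, so $\tilde\rho/\omega=\rho/\omega+o(1)$. If $\rho\le r_k/2$, then $\tilde\rho<r_k$ for large $k$, and both terms on the left of (3.11) vanish. Otherwise $\omega=\rho$, so that $\tilde\rho=\rho(1+o(1))$ and $\tilde\sigma=\sigma+o(1)$. Then (3.11) follows from the uniform continuity of $\Phi$ on bounded sets. □

## 4. The adaptive scheme and its asymptotic properties

Let $\tilde\theta_n$ be the coordinatewise median of $X_1,\dots,X_n$, with $\tilde\theta_0=0$, and put $y_k=\tilde\theta_{n_k}$. At main times we use (3.4) and (3.5), with the trial functions (3.9) and $Q_k=Q^{y_k}$. It remains to choose the frames and the auxiliary levels.

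The frame is found by enumeration and testing, in the manner of Gold (1967). List the frames so that each occurs infinitely often, and begin with the first. For each ball $D$, fix a dense sequence in $D$ whose members on $\partial D$ are dense in $\partial D$.

The first auxiliary time of each block is used for testing, and these times are grouped into successive rounds. Round $m$ takes $m^3+1$ observations at each of the first $m$ points of the sequence for the current ball, one point after another. Let $\bar Y(x)$ be the average response at $x$ in this round. Let $\hat s_m$ be the average, over rounds $1,\dots,m$, of half the squared distance between the first two responses of the round. The frame is retained if

$$|\bar Y(x)|^2+\hat s_m\le\Lambda\ \text{ at all $m$ points},\qquad h(x)'\bar Y(x)\ge1\ \text{ at those on }\partial D.$$

Otherwise the next frame in the list takes over, starting with the following block.

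The other $2p$ auxiliary levels of block $k$ are $y_k\pm k^{-1/4}e_j$, where $e_j$ is the $j$th coordinate vector. Denote the responses by $Y_{kj}^\pm$. As in Venter (1967) and Wei (1987), let $\Delta_k$ be the matrix with columns $k^{1/4}(Y_{kj}^+-Y_{kj}^-)/2$, and put $W_k=k^{-1}\sum_1^k\Delta_m$. For $n$ in block $k+1$, define

$$\hat\theta_n=\bar X_n-W_k^{-1}\bar Y_n.\tag{4.1}$$

Here the bars denote averages over times $1,\dots,n$, and $W_k$ is replaced by $I$ if it is singular or $k=0$. All costs below include the auxiliary observations.

**THEOREM 2.** *Assume (C1), and let the errors be i.i.d. with mean zero and finite covariance matrix $\Sigma$. Then, with probability one, the levels of the above scheme are bounded and the following statements hold.*

(i) *For every neighborhood $U$ of $\theta$, the number of $i\le n$ with $X_i\notin U$ is $o(\log n)$.*

(ii) *Under (C3), $\sum_1^n|f(X_i)|^2=O(\log n)$.*

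(iii) *Under (C2), $\tilde\theta_{nj}-\theta_j=O\big((n^{-1/2}\log\log n)^{w_j}\big)$ for each $j$. If also $\Sigma$ is nonsingular, then*

$$\limsup R_n/\log n\le\kappa.\tag{4.2}$$

(iv) *If $f$ has a nonsingular derivative $B$ at $\theta$, then $K_n/\log n$ is bounded, and $V-M$ is nonnegative definite for each of its limit points $M$.*

(v) *If moreover $f(x)=B(x-\theta)+O(|x-\theta|^{1+\nu})$ as $x\to\theta$, for some $0<\nu\le1$, then*

$$\hat\theta_n-\theta=-B^{-1}\bar\varepsilon_n+o(n^{-1/2}).\tag{4.3}$$

*Consequently (1.3)–(1.5) hold under the assumptions of* (v).

REMARK 2. Wei's hypotheses imply those of (v). Indeed, $f(x)=\bar J(x-\theta)$, where $\bar J$ is the average of $J$ over the segment from $\theta$ to $x$. By (1.2), $\bar JB'+B\bar J'$ is positive definite, so $\bar J$ and $B$ are nonsingular. This gives (C1), and the Lipschitz condition gives $\nu=1$.

PROOF OF THEOREM 2. We first show that the frame settles down. The testing times are nonrandom. By Chebyshev's inequality, the probability that $|\bar Y(x)-f(x)|>\eta$ at some point of round $m$ is at most $\operatorname{tr}\Sigma/(m\eta)^2$. So the largest error in round $m$ tends to zero a.s. Also $\hat s_m\to\operatorname{tr}\Sigma$ a.s. By density and continuity, a frame that is retained forever is valid.

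Now take a ball $D$ with $\theta$ in its interior. Take a rational polynomial map $h$ so close to $3f/|f|^2$ on $\partial D$ that $h'f\ge2$ there. Then $h$ has the same degree as $f$, which is nonzero by (C1). With $\Lambda\ge\max_D|f|^2+\operatorname{tr}\Sigma+1$, this frame passes every sufficiently late round in which it is tested. It occurs infinitely often in the list, so there are only finitely many changes of frame.

Since there are countably many frames, we may fix a valid one and argue on the event $\Omega_0$ that it is the final frame. All but $O(\log n)$ of the first $n$ levels lie in $D$. Hence the medians are bounded, and so are all the levels.

When $l=1$, only $O(k)=o(\log n_{k+1})$ of the times up to $n_{k+1}$ lie outside $I_k$, and their cost is negligible. By (3.1), bounds of order $\log n$ on increasing sums need only be proved along $n=n_{k+1}$.

Fix $0<\delta<1/(12\Lambda)$ so small that $\delta f$ satisfies both inequalities of (3.3) strictly on $D$. This is possible because $h'f>0$ near $\partial D$. Every function uniformly close enough to $\delta f$ then satisfies (3.3). Since $\theta$ is interior to $D$, (3.3) also holds whenever $x-\theta$ and $g(x)$ are small enough. Finally, let $r_k^*$ be the power of two in $(\frac12n_{k+1}^{-1/2},n_{k+1}^{-1/2}]$, so that $n_{k+1}r_k^{*2}\le1$.

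*Proof of* (i). Take $v=(1,\dots,1)'$. Choose $r$ and $t$ so that the cube $\{\tilde\rho<r\}$ contains $\theta$ and $\{\tilde\rho\le2r\}\subset U$. On the compact set $D\cap\{\tilde\rho\ge r\}$, the function $f$ has no zero. By the Weierstrass theorem we can choose $\Phi$ so that $\bar g=\tilde\rho\,\Phi(\tilde\rho,\tilde\sigma)$ is close enough to $\delta f$ on this set to satisfy both (3.3) and $\bar g'f-12\Lambda|\bar g|^2\ge c>0$.

For $\alpha=(0,\Phi,v,r,t)$ we have $g_\alpha=(1-r/\tilde\rho)_+\bar g$. This function satisfies (3.3) on $D$, and

$$g_\alpha'f-12\Lambda|g_\alpha|^2\ge c(1-r/\tilde\rho)_+ .$$

The right side is at least $c/2$ outside $U$. Apply (3.7) with $l=1$ and $\alpha_k=\alpha$, and let $U$ run through a countable base.

*Proof of* (ii). Take $w_j=1/d$ and write $x=\theta+\rho^w\sigma$. Then $\rho\le C|f|$ on $D$, and $f-T_0=\rho F_0(\rho,\sigma)$ with $F_0$ continuous on $[0,\infty)\times S$. Given $\eta>0$, choose $\Phi$ with $\rho|\Phi-\delta F_0|\le\eta|f|$ on $D$.

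Take $\alpha_k$ from Lemma 3 with $r_k=r_k^*$. Replace its first component by the polynomial $u\mapsto\delta T_0(t_k+u)$, with the coefficients rounded to multiples of $1/n_{k+1}$. Then $-\log Q_1(\alpha_k)=O(\log n_{k+1})$, and for large $k$,

$$|g_{\alpha_k}-\delta f|\le2\eta|f|+O(r_k^*)\quad\text{on }D.$$

If $\eta$ is small, it follows for large $k$ that $[g_{\alpha_k}]=g_{\alpha_k}$ and

$$g_{\alpha_k}'f-12\Lambda|g_{\alpha_k}|^2\ge\tfrac12\delta(1-12\Lambda\delta)|f|^2-O(r_k^{*2}).$$

Now (3.7) with $l=1$ gives (ii).

*Proof of* (iii). Put $\rho_i=\rho_w(X_i-\theta)$ and let $F$ be as in (2.1). Choose $\Phi$ so close to $\delta F$ that, on $D$, the function $\rho\Phi$ satisfies (3.3) strictly and $\Phi'F-12\Lambda|\Phi|^2\ge c>0$.

For the indices of Lemma 3, $g_{\alpha_k}\to\rho\Phi$ uniformly on $D$. Hence $[g_{\alpha_k}]=g_{\alpha_k}$ for large $k$. By (3.7), (3.11) and (3.12),

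$$\sum_{I_k}\{c\rho_i(\rho_i-r_k)_+-o(1)\rho_i^2\}\le\kappa\log^+\{\rho_w(y_l-\theta)/r_k\}+o(L_l+\dots+L_k),\tag{4.4}$$

where the $o(1)$ is uniform in $i$. We use (4.4) three times.

First take $l=1$ and $r_k=r_k^*$. Since $\rho(\rho-r)_+\ge(\rho^2-r^2)/2$, we obtain

$$\sum_1^n\rho_i^2=O(\log n).\tag{4.5}$$

Next take $l=1$ and $r_k\in(k^{-3}/4,k^{-3}/2]$. Using (4.5) to bound the $o(1)$ term, we obtain

$$\sum_{i\le n_{k+1}}\rho_i^2\,1\{\rho_i>k^{-3}\}=o(\log n_{k+1}).\tag{4.6}$$

Last, take $l=k$ and $r_k=r_k^*$. A box $\{x:\rho_w(x-\theta)\le r\}$ that contains more than half of the levels also contains their coordinatewise median. So (4.5) gives $\rho_w(y_k-\theta)^2=O(n_k^{-1}\log n_k)$. By (3.1), the right side of (4.4) is then $O(L_k)$, and so is the sum of $\rho_i^2$ over block $k$. For large $n$, the interval $(n/4,n]$ meets at most two blocks. Thus

$$\sum_{n/4<i\le n}\rho_i^2=O((\log\log n)^2).\tag{4.7}$$

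All but at most $n/8$ of these times have $\rho_i=O(n^{-1/2}\log\log n)$. This proves the assertion about $\tilde\theta_n$.

To prove (4.2), fix $0<\eta\le1$ and choose a new $\Phi$ within $\eta$ of $\Sigma^{-1}F$ on $[0,\max_D\rho]\times S$. Take $\alpha_k$ from Lemma 3 with $r_k=r_k^*$. Then

$$-\log Q_1(\alpha_k)\le\tfrac12\kappa\log n_{k+1}+O(\log k).$$

For large $k$, with constants $C$ not depending on $\eta$,

$$|g_{\alpha_k}|\le C\rho,\qquad|g_{\alpha_k}-\Sigma^{-1}f|\le2\eta\rho+Cr_k^*\quad\text{on }D.$$

Apply (3.6) with $l=1$. A time with $\rho_i>k^{-3}$ contributes $O(\rho_i^2)$ both to (3.6) and to $R_{n_{k+1}}$, so these times are negligible by (4.6). At the other times, for large $k$, we have $b_i=g_{\alpha_k}(X_i)$ and $\chi_i=0$. The summand in (3.6) is then

$$\tfrac12f_i'\Sigma^{-1}f_i-\tfrac12(b_i-\Sigma^{-1}f_i)'\Sigma(b_i-\Sigma^{-1}f_i)-\eta|b_i|^2\ \ge\ \tfrac12f_i'\Sigma^{-1}f_i-C(\eta\rho_i^2+r_k^{*2}).$$

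Consequently, for $n=n_{k+1}$,

$$R_n\le\kappa\log n+C\eta\sum_1^n\rho_i^2+o(\log n).$$

Using (4.5) and letting $\eta\downarrow0$ along a sequence, we obtain (4.2).

*Proof of* (iv). Here (C2) holds with all $w_j=1$. Hence (4.5)–(4.7) are available, whether or not $\Sigma$ is singular.

Fix a rational vector $\xi\ne0$ and rationals $\beta>0$ and $0<\eta\le1$. Choose a rational vector $\zeta\neq0$ with $|\zeta-B'\xi|\le\eta$, and a coordinate $j$ with $\zeta_j\ne0$. Define $\alpha_k$ by taking $T(u)=\beta\xi\zeta'u$, $\Phi=0$ and fixed values of $v$ and $r$. Let $t_k$ lie on the $j$th axis, with $j$th coordinate equal to $\zeta'\theta/\zeta_j$ rounded to a multiple of $r_k^*$.

Only this coordinate varies with $k$. So (3.10) gives

$$-\log Q_1(\alpha_k)\le\tfrac12\log n_{k+1}+O(\log k).$$

Moreover, $g_{\alpha_k}(x)=\beta\xi\zeta'(x-\theta)+O(r_k^*)$.

Again the times with $\rho_i>k^{-3}$ are negligible in (3.6). At the other times, for large $k$, we have $\chi_i=0$ and $|b_i-\beta\xi\xi'f_i|\le C(\eta\rho_i+r_k^*)$, with $C$ not depending on $\eta$. The summand is therefore at least

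$$(\beta-\tfrac12\beta^2\xi'\Sigma\xi)(\xi'f_i)^2-C(\eta\rho_i^2+r_k^{*2}/\eta).$$

Summing and letting $\eta\downarrow0$, we get

$$(2\beta-\beta^2\xi'\Sigma\xi)\limsup\,(\log n)^{-1}\sum_1^n(\xi'f(X_i))^2\le1$$

whenever the first factor is positive. Let $\beta\to1/(\xi'\Sigma\xi)$, or $\beta\to\infty$ if $\xi'\Sigma\xi=0$. It follows that the upper limit is at most $\xi'\Sigma\xi$, simultaneously for all rational $\xi$.

By differentiability, (4.5) and (4.6),

$$BK_nB'=\sum_1^nf(X_i)f(X_i)'+o(\log n),\tag{4.8}$$

and both sides are $O(\log n)$. This proves (iv).

*Proof of* (v). By (iii), $y_k-\theta=o(k^{-1/4})$. Hence

$$\Delta_k=B+O(k^{-\nu/4})+k^{1/4}\Xi_k,$$

where the $\Xi_k$ are i.i.d. matrices with mean zero and finite variances. The series $\sum k^{-4/5}k^{1/4}\Xi_k$ converges a.s., since its variances are summable. By Kronecker's lemma, $W_k-B=O(k^{-\nu/5})$.

The remainder bound in (v) extends to bounded sets by continuity. By Jensen's inequality and (4.5),

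$$n^{-1}\sum_1^n\rho_i^{1+\nu}=O\big((n^{-1}\log n)^{(1+\nu)/2}\big)=o(n^{-1/2}).$$

Thus $\bar Y_n=B(\bar X_n-\theta)+\bar\varepsilon_n+o(n^{-1/2})$, and (4.1) gives

$$\hat\theta_n-\theta+B^{-1}\bar\varepsilon_n=(B^{-1}-W_k^{-1})\{B(\bar X_n-\theta)+\bar\varepsilon_n\}+o(n^{-1/2}).$$

Apply the Cauchy–Schwarz inequality and (4.7) on each interval $(4^{-m-1}n,4^{-m}n]$, and sum over $m$. This gives $\bar X_n-\theta=O(n^{-1/2}\log\log n)$. The same bound holds for $\bar\varepsilon_n$ by the law of the iterated logarithm. Since $\log\log n\sim\log k$ and $k^{-\nu/5}\log k\to0$, we obtain (4.3).

Now (1.3) follows from the central limit theorem. The cluster set of $\{n/(2\log\log n)\}^{1/2}\bar\varepsilon_n$ is a.s. $\{\Sigma^{1/2}u:|u|\le1\}$ by the multivariate law of the iterated logarithm, which gives (1.4). Finally,

$$(\log n)^{-1}\sum_1^n\bar\varepsilon_i\bar\varepsilon_i'\to\Sigma\quad\text{a.s.}$$

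for i.i.d. errors with mean zero and covariance $\Sigma$ [Wei (1987), Lemma 5(ii), with $A_n=I$ and $\delta_n=0$]. Together with (4.3) and the Cauchy–Schwarz inequality, this gives (1.5). □

**COROLLARY.** *Assume (C1) and (C2), and let the errors be normal with nonsingular $\Sigma$. For almost every translate of $f$, the scheme satisfies*

$$R_n/\log n\to w_1+\dots+w_p\quad\text{a.s.}$$

*If $f$ has a nonsingular derivative at $\theta$, then (1.6) also holds for these translates.*

PROOF. The first assertion combines Theorems 1 and 2. For the second, let $M$ be a limit point of $K_n/\log n$. By (4.8) and the first assertion, $\operatorname{tr}(V^{-1}M)=p$. Since $V-M$ is nonnegative definite, $M=V$. □

REMARK 3. The scheme in Theorem 1 may know $f$ up to translation. So ignorance of the exponents, the profile $H$ and the covariance $\Sigma$ costs nothing to first order. The reason is visible in the proof: $H$ is needed only to a fixed relative accuracy, whereas $\theta_j$ is needed to accuracy about $n^{-w_j/2}$.

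REMARK 4. Some limitations should be noted. Unequal exponents in (C2) refer to the given coordinate axes. For analytic roots not covered by (C2), we determine the order of the cost but not its constant. Outside the setting of the Corollary, (1.6) is proved only as an upper bound. Roots of index zero are not treated. Finally, the scheme uses countably many weights and an exact zero of (3.4), and no claim of computational efficiency is made.
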